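# Minimax Dynamic Regret of Online Coordinate Descent Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online coordinate descent for time-varying smooth and strongly convex costs with condition number $\kappa$, when only $k$ of the $P$ blocks can be processed at each time step. We prove that a deterministic algorithm evaluating $k$ block gradients per step can bound its dynamic regret by the initial error and the squared path length of the minimizers if and only if $k>P\big(\frac{\kappa-1}{\kappa+1}\big)^2$. Above this threshold a cyclic rule is minimax optimal up to an absolute constant. At or below it, every deterministic algorithm has linear regret even if the minimizer never moves. We also determine the minimax regret, up to absolute constants, for randomized algorithms and for algorithms of Gauss–Southwell type. For both of these, one block update per step is always enough.

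## 1. Introduction

In target tracking, resource allocation and learning from data streams, the cost often changes before it can be minimized. Online convex optimization [20] models this by letting a decision maker commit to a point $x_t$ before it receives information on the cost $f_t$. The dynamic regret $R_T^d$ is the accumulated excess of $f_t(x_t)$ over the minimum $f_t(x_t^*)$.

For smooth and strongly convex costs, online gradient descent has dynamic regret of the order of the path length $C_T=\sum_{t=2}^T|x_t^*-x_{t-1}^*|$ [10]. The work [18] uses several gradient steps per time to obtain a bound in terms of $C_{T,2}=\sum_{t=2}^T|x_t^*-x_{t-1}^*|^2$, which is much smaller under slow drift; see also [19]. It is shown in [7] that any contractive update has squared tracking error of order $C_{T,2}$. Lower bounds on the tracking error of first-order methods are given in [9]. All these results concern full gradients.

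Static regret bounds for random block coordinate descent appear in [15]. The work closest to ours is that of Lin, Shames and Nešić [8], who analyze the random, cyclic and Gauss–Southwell rules. For smooth and strongly convex costs they obtain the following.

- The random rule has regret $O(C_T)$ if the gradients are bounded [8, Theorem 4].
- The cyclic and Gauss–Southwell rules have regret $O(C_{T,2})$ if sufficiently many updates are made on each cost [8, Theorems 6 and 7].
- One Gauss–Southwell update suffices under a condition on $P$ [8, Theorem 5]. As explained in Remark 2, this condition holds only for $P=1$.

These results leave open how many updates are necessary and what the best possible regret is. Offline, the cyclic rule can be polynomially slower than the random rule [14], but it still converges. We show that online the gap can be unbounded.

Our contributions are as follows. First, we find the exact number of block gradients that a deterministic algorithm needs, and this number never exceeds $P$. Second, we prove $O(C_{T,2})$ bounds with one block update per step for the random rule and for a modified Gauss–Southwell rule. Lastly, we prove matching lower bounds against arbitrary algorithms with the same resources. They quantify the advantage of greedy selection, whose online analysis was left for future work in [8].

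Table 1 lists the results, with $q=k/P$, $\rho=\frac{\kappa-1}{\kappa+1}$, and $\mu$ and $L$ the strong convexity and smoothness constants.

**Table 1.** Updates per time step that give $O(C_{T,2})$ regret, and the optimal coefficient of $C_{T,2}$ up to absolute constants.

| Rule | Required in [8] | Required here | Optimal coefficient |
|---|---|---|---|
| Random | only $O(C_T)$ is proved | $k\ge1$ | $L\kappa/q^2$ |
| Cyclic | $k>\kappa P^{3/2}\log 2\kappa$ | $k>\rho^2P$ (necessary) | $\mu/(q-\rho^2)^2$ |
| Gauss–Southwell type | $k>\frac12P^2\log2\kappa$ for $P\ge2$ | $k\ge1$ | $L(\kappa/q+1/q^2)$ |

Section 2 formulates the problem and Section 3 states the main theorem. Sections 4 and 5 treat random and deterministic selection rules. Section 6 proves the matching lower bounds, and Section 7 concludes.

*Notation*: We write $|\cdot|$ for the Euclidean norm. The space $\mathbb R^n$ is split into $P$ blocks of sizes $n_1,\dots,n_P$, and $x_{(i)}$ and $\nabla_{(i)}f$ are the $i$-th blocks of $x$ and $\nabla f$. The orthogonal projector onto the blocks in a set $S$ is $U_S$, and $\Pi_\Theta$ is the Euclidean projection onto $\Theta$. The class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. The symbols $\gtrsim$ and $\asymp$ hide only positive absolute constants.

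## 2. Problem formulation

Let $\Theta\subseteq\mathbb R^n$ be closed and convex. After a translation, the initial decision is $x_1=0\in\Theta$. The costs $f_1,\dots,f_T$ are fixed in advance and unknown to the algorithm.

**Assumption 1.** Each $f_t$ belongs to $\mathcal F_{\mu,L}$, where $0<\mu\le L$, and its minimizer $x_t^*$ over $\Theta$ satisfies $\nabla f_t(x_t^*)=0$.

This is the setting of [8, Theorems 5–7], whose block-wise Lipschitz assumption follows from $L$-smoothness. With $\Delta_t(x)=f_t(x)-f_t(x_t^*)$, the dynamic regret is
$$R_T^d=\sum_{t=1}^T\mathbb E[\Delta_t(x_t)],$$
where the expectation is over the randomness of the algorithm, if any. We put
$$\kappa=\frac L\mu,\qquad c=\frac{L+\mu}2,\qquad \rho=\frac{L-\mu}{L+\mu},\qquad z_t=x_t-x_t^*,\qquad \delta_t=|x_{t+1}^*-x_t^*|,$$
with $x_{T+1}^*=x_T^*$. Then $\mu=c(1-\rho)$, $L=c(1+\rho)$ and
$$1/\kappa\le1-\rho^2\le4/\kappa. \tag{1}$$

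For $x\in\mathbb R^n$, $z=x-x_t^*$ and $g=\nabla f_t(x)$, we use the standard inequalities [12, Section 2.1]
$$\tfrac\mu2|z|^2\le\Delta_t(x),\qquad |g|^2\le2L\Delta_t(x),\qquad \Delta_t(x)\le\langle g,z\rangle-\tfrac1{2L}|g|^2, \tag{2}$$
$$|z-g/c|^2\le\rho^2|z|^2,\qquad |z-g/L|^2\le|z|^2-\tfrac2L\Delta_t(x). \tag{3}$$
The second inequality in (3) is a rearrangement of the last one in (2).

## 3. Online coordinate descent algorithms

Fix $k\in\{1,\dots,P\}$ and let $q=k/P$. At time $t$ an algorithm commits to $x_t\in\Theta$ and then queries $f_t$. It may know all parameters, and its memory and computation are unrestricted. We consider three classes.

- $\mathcal D_k$ consists of the deterministic algorithms that make at most $k$ queries $(y,i)$ per time step and receive $\nabla_{(i)}f_t(y)$. The points $y\in\mathbb R^n$ and the blocks $i$ may depend on all earlier answers.
- $\mathcal R_k$ is defined in the same way, with randomization allowed.
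- $\mathcal G_k$ consists of the possibly randomized algorithms that evaluate one full gradient per time step, at any point, and form $x_{t+1}$ by changing at most $k$ blocks of $x_t$ and applying $\Pi_\Theta$.

The random algorithm of [8] lies in $\mathcal R_1$, its cyclic algorithm with $k$ updates lies in $\mathcal D_k$, and its one-step Gauss–Southwell algorithm lies in $\mathcal G_1$.

**Definition 1.** Given $D>0$ and $C\ge0$, a cost sequence is *admissible* if it satisfies Assumption 1, $|x_1^*|\le D$ and $C_{T,2}\le C$. The minimax regret of a class $\mathcal A$ is
$$V_T(\mathcal A)=\sup_{n_1,\dots,n_P,\,\Theta}\ \inf_{\text{algorithms in }\mathcal A}\ \sup_{\text{admissible costs}}R_T^d.$$

The main result is as follows.

**Theorem 1.** *For all $1\le k\le P$, $0<\mu\le L$, $D>0$ and $C\ge0$, the following statements hold.*

*(i) If $q\le\rho^2$ and $T\ge2$, then $V_T(\mathcal D_k)\ge\frac\mu2TD^2+\frac\mu8T^2C$.*

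*(ii) If $q>\rho^2$ and $T>1/(q-\rho^2)$, then*
$$V_T(\mathcal D_k)\asymp\frac{\mu D^2}{q-\rho^2}+\frac{\mu C}{(q-\rho^2)^2}.$$

*(iii) If $T>\kappa/q$, then*
$$V_T(\mathcal R_k)\asymp\frac{LD^2}q+\frac{L\kappa}{q^2}\,C,\qquad V_T(\mathcal G_k)\asymp\frac{LD^2}q+L\Big(\frac\kappa q+\frac1{q^2}\Big)C.$$

The upper bounds are Theorems 2, 3 and 5. They hold for every $T$, and the algorithms use no knowledge of $T$, $D$ or $C$. The lower bounds are Theorems 4, 6 and 7.

## 4. Regret bounds for random coordinate selection rules

Algorithm 1 is the random algorithm of [8], written for $k$ blocks.

> **Algorithm 1** (Random rule)
> 1. **Initialization:** $x_1=0$.
> 2. **Selection:** Draw $S_t$ uniformly among the sets of $k$ blocks, independently of the past.
> 3. **Update:** $x_{t+1}=\Pi_\Theta\big(x_t-\frac1LU_{S_t}\nabla f_t(x_t)\big)$.
> 4. Increase $t$ and return to Step 2.

The following lemma turns a one-step decrease into a regret bound. It is a variant of the contraction argument in [7, Theorem 2.1], with the decrease measured in cost.

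**Lemma 1.** *Let the costs be admissible, and let $\|\cdot\|_t$ be inner-product norms with $|\cdot|^2\le\|\cdot\|_t^2\le2|\cdot|^2$. Suppose that, for some $\lambda>0$ and all $t$,*
$$\mathbb E\|x_{t+1}-x_t^*\|_{t+1}^2\le\mathbb E\|z_t\|_t^2-\lambda\,\mathbb E\Delta_t(x_t). \tag{4}$$
*Then $R_T^d\le4D^2/\lambda+32C/(\lambda^2\mu)$.*

**Proof.** For $t<T$, convexity of $\|\cdot\|_{t+1}^2$, Young's inequality and (2) give
$$\|z_{t+1}\|_{t+1}^2-\|x_{t+1}-x_t^*\|_{t+1}^2\le4|z_{t+1}|\delta_t\le\frac\lambda2\Delta_{t+1}(x_{t+1})+\frac{16}{\lambda\mu}\delta_t^2. \tag{5}$$
Summing (4) over $t\le T$ and the expectation of (5) over $t<T$ yields
$$\lambda R_T^d\le2D^2+\frac\lambda2R_T^d+\frac{16C}{\lambda\mu}.$$
Rearranging proves the claim. ∎

**Theorem 2.** *For admissible costs, Algorithm 1 satisfies*
$$R_T^d\le\frac{2LD^2}q+\frac{8L\kappa}{q^2}\,C.$$

**Proof.** Each block is selected with probability $q$, and $\Pi_\Theta$ is non-expansive. Hence (3) gives
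$$\mathbb E\big[|x_{t+1}-x_t^*|^2\,\big|\,x_t\big]\le(1-q)|z_t|^2+q\,|z_t-\nabla f_t(x_t)/L|^2\le|z_t|^2-\frac{2q}L\Delta_t(x_t).$$
Apply Lemma 1 with the Euclidean norm and $\lambda=2q/L$. ∎

**Remark 1.** Theorem 2 needs no bound on the gradients. If $|\nabla f_t|\le G$ on $\Theta$, then $|z_t|\le G/\mu$, and the first inequality in (5) also gives $\lambda R_T^d\le2D^2+4GC_T/\mu$. Thus an $O(C_T)$ guarantee as in [8, Theorem 4] holds at the same time. This also applies to Algorithm 2 below.

## 5. Regret bounds for deterministic coordinate selection rules

### 5.1 Dynamic regret of the cyclic rule

A deterministic block update can increase the Euclidean distance to the minimizer. We therefore measure the error in a norm that moves with the schedule. Lyapunov functions that weight each component by its waiting time were used for the round-robin protocol by Nešić and Teel [13]. Here the weights also determine the stepsizes.

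Keep the blocks in a queue, and let $\pi_t(i)\in\{1,\dots,P\}$ be the position of block $i$ at time $t$. Define
$$\omega_{i,t}=1+\frac{\pi_t(i)}P\in(1,2],\qquad \|x\|_t^2=\sum_{i=1}^P\omega_{i,t}|x_{(i)}|^2.$$

> **Algorithm 2** (Cyclic rule with queue weights)
> 1. **Initialization:** $x_1=0$, $\pi_1(i)=i$, and a stepsize $\alpha$.
> 2. **Selection:** Let $S_t$ be the first $k$ blocks in the queue. Move them to the back, keeping their order.
> 3. **Update:** Set $\hat x_{(i)}=(x_t)_{(i)}-\frac{\alpha}{\omega_{i,t+1}}\nabla_{(i)}f_t(x_t)$ for $i\in S_t$, and $\hat x_{(i)}=(x_t)_{(i)}$ otherwise.
> 4. **Projection:** $x_{t+1}=\arg\min_{x\in\Theta}\|x-\hat x\|_{t+1}$.
> 5. Increase $t$ and return to Step 2.

If $\Theta$ is a product over the blocks, Step 4 is the Euclidean projection. If also $k=1$, Algorithm 2 is the ordinary cyclic method with stepsize $\alpha/2$.

**Lemma 2.** *Algorithm 2 satisfies*
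$$\|x_{t+1}-x_t^*\|_{t+1}^2\le\|z_t\|_t^2-q|z_t|^2+|z_t-\alpha\nabla f_t(x_t)|^2.$$

**Proof.** Write $z=z_t$, $g=\nabla f_t(x_t)$ and $\hat z=\hat x-x_t^*$. A block $i\notin S_t$ advances by $k$ positions, so $\omega_{i,t+1}=\omega_{i,t}-q$, while $\hat z_{(i)}=z_{(i)}$.

For $i\in S_t$ we have $\omega_{i,t+1}=(\omega_{i,t}-q)+1$, and therefore
$$\hat z_{(i)}=\frac{(\omega_{i,t}-q)\,z_{(i)}+(z-\alpha g)_{(i)}}{\omega_{i,t+1}}.$$
This is a convex combination, so
$$\omega_{i,t+1}|\hat z_{(i)}|^2\le(\omega_{i,t}-q)|z_{(i)}|^2+|(z-\alpha g)_{(i)}|^2.$$
Sum over all blocks, and use that Step 4 is non-expansive in $\|\cdot\|_{t+1}$. ∎

**Theorem 3.** *Suppose $q>\rho^2$. Let $\chi=\frac{q-\rho^2}{1-\rho^2}\in(0,1]$ and $\alpha=\frac{1-\chi}c+\frac\chi L$. For admissible costs, Algorithm 2 satisfies*
$$R_T^d\le\frac{8\mu D^2}{q-\rho^2}+\frac{128\,\mu C}{(q-\rho^2)^2}.$$

**Proof.** We have $(1-\chi)\rho^2+\chi=q$. Convexity of the squared norm and the two inequalities in (3) thus give
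$$|z_t-\alpha\nabla f_t(x_t)|^2\le q|z_t|^2-\frac{2\chi}L\Delta_t(x_t).$$
By (1), $2\chi/L\ge(q-\rho^2)/(2\mu)$. Lemma 2 now shows that (4) holds with $\lambda=(q-\rho^2)/(2\mu)$, and Lemma 1 applies. ∎

**Remark 2.** We verify the entries of Table 1 that concern [8], using its notation. The largest block Lipschitz constant satisfies $L_{\max}\ge\mu$.

Theorem 6 of [8] requires at least that $\kappa(1-2\mu A)^{(k+1-P)/P}<1/2$, where
$$2\mu A\le\frac{\mu\alpha}{1+\alpha^2L^2P}\le\frac1{2\kappa\sqrt P}.$$
Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, this forces $k>\kappa P^{3/2}\log2\kappa$. In Theorem 7 of [8], the corresponding quantity satisfies $2\mu\bar A\le1/P$, which forces $k>\frac12P^2\log2\kappa$ for $P\ge2$. Theorem 5 of [8] assumes $PL_{\max}(\frac1\mu-\frac1{2L})<1$, and the left side is at least $P/2$.

For example, if $P=100$ and $\kappa=3$, the cyclic result of [8] needs more than 5000 updates per time step. Theorem 3 needs 26, and the next theorem shows that 25 are not enough.

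### 5.2 Linear regret at or below the threshold

Our lower bounds move the minimizer along a ray. For an integer $\tau$ with $2\le\tau\le T$, define
$$\theta_t=D+(\min\{t,\tau\}-1)\sqrt{\frac C{\tau-1}}. \tag{6}$$
For any unit vector $\nu$, the minimizers $x_t^*=\theta_t\nu$ satisfy $|x_1^*|=D$ and $C_{T,2}=C$. Moreover,
$$\sum_{t=1}^\tau\theta_t^2\ge\tau D^2+\frac{\tau(2\tau-1)}6C\ge\tau D^2+\frac{\tau^2}4C. \tag{7}$$

**Theorem 4.** *Let $q\le\rho^2$, $T\ge2$ and $\Theta=\mathbb R^n$, with any block sizes. For every algorithm in $\mathcal D_k$ there are admissible quadratic costs with*
$$R_T^d\ge\frac\mu2TD^2+\frac\mu8T^2C.$$

**Proof.** Fix a unit vector $\nu$ with $|\nu_{(i)}|^2=1/P$ for all $i$. Note that $q<1$. For a set $S$ of $k$ blocks, the vectors $a=U_S\nu/\sqrt q$ and $b=(I-U_S)\nu/\sqrt{1-q}$ are orthonormal. Put
$$B_S=q(aa^\top-bb^\top)+\sqrt{q(1-q)}\,(ab^\top+ba^\top),\qquad A_S=c(I-B_S).$$
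This is a norm-preserving symmetric completion of the rows $U_S\nu\nu^\top$, in the sense of [4]. Indeed, $U_SB_S=\sqrt q\,a\nu^\top=U_S\nu\nu^\top$, and the nonzero eigenvalues of $B_S$ are $\pm\sqrt q$. Since $\sqrt q\le\rho$, the spectrum of $A_S$ lies in $[\mu,L]$. Furthermore,
$$U_SA_S(y-\theta\nu)=c\,U_S(I-\nu\nu^\top)y\qquad\text{for all }y\in\mathbb R^n,\ \theta\in\mathbb R. \tag{8}$$

Run the algorithm, answering each query $(y,i)$ with the $i$-th block of $c(I-\nu\nu^\top)y$. Let $x_t$ be its decisions, and let $S_t$ be a set of $k$ blocks containing those queried at time $t$. Take $\tau=T$ in (6) and define two admissible sequences
$$f_t^\pm(x)=\tfrac12(x\mp\theta_t\nu)^\top A_{S_t}(x\mp\theta_t\nu).$$
By (8), both sequences reproduce all the answers, so the decisions are $x_t$ under both. Since $|x_t-\theta_t\nu|^2+|x_t+\theta_t\nu|^2\ge2\theta_t^2$, one of the two regrets is at least $\frac\mu2\sum_t\theta_t^2$. Now use (7). ∎

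**Remark 3.** For $C=0$ the minimizer is constant, so the static regret is linear as well. Take $k=1$, $P\rho^2\ge1$, and let $\Theta$ be the ball of radius $D$. The cyclic method started at $0$ receives only zero answers and never moves, whatever its stepsizes. Hence the sublinear static bounds in [8, Corollaries 1 and 2] do not hold as stated. They rest on [8, Proposition 1], whose proof accounts for the deviation from gradient descent in a single step but not for its accumulation. Our proofs do not use those statements.

### 5.3 Dynamic regret of the Gauss–Southwell rule

The usual Gauss–Southwell rule updates the block in which $\nabla f_t(x_t)$ is largest. With one update per time step, it can fail.

**Proposition 1.** *Let the blocks be scalar, $\Theta=\mathbb R^P$ and $P\rho^2>1$. For any stepsizes, there are quadratic costs in $\mathcal F_{\mu,L}$ with a common minimizer on which the usual Gauss–Southwell rule has $R_T^d\ge\mu(P-1)T/2$.*

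**Proof.** Let the minimizer be $-(1,\dots,1,0)$. Suppose inductively that $z=z_t=(1,\dots,1,\zeta)$. We construct $g$ with $|g-z|\le\rho|z|$ whose last entry is strictly largest in magnitude.

If $|\zeta|>1$, take $g=z$. Otherwise, project $z$ onto the line spanned by $(1,\dots,1,\pm1)$, using the sign of $\zeta$ (either sign if $\zeta=0$). The squared distance from $z$ to this projection is
$$(1-|\zeta|)^2\,\frac{P-1}P\le\frac{|z|^2}P<\rho^2|z|^2.$$
Slightly increasing the magnitude of the last entry of the projection gives $g$.

There is a scalar multiple $B$ of a reflection with $Bz=g-z$ and operator norm at most $\rho$. Let $f_t$ have Hessian $c(I+B)$. Its gradient at $x_t$ is $cg$, so only the last coordinate is updated. Thus $|z_t|^2\ge P-1$ for all $t$. ∎

We instead apply the greedy selection to the difference between the decision and an auxiliary iterate, as in primal error feedback [6]. The gradient is evaluated at an extrapolated point, chosen so that two cross terms in the analysis combine. Choosing a query point for this purpose is in the spirit of linear coupling [1].

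> **Algorithm 3** (Gauss–Southwell rule with extrapolation)
> 1. **Initialization:** $x_1=v_1=0$.
> 2. **Gradient step:** Set $y_t=2v_t-x_t$ and $v_{t+1}=\Pi_\Theta\big(v_t-\frac1{2L}\nabla f_t(y_t)\big)$.
> 3. **Selection:** Let $S_t$ be the $k$ blocks of $v_{t+1}-x_t$ with the largest norms.
> 4. **Update:** $x_{t+1}=\Pi_\Theta\big(x_t+U_{S_t}(v_{t+1}-x_t)\big)$.
> 5. Increase $t$ and return to Step 2.

**Theorem 5.** *For admissible costs, Algorithm 3 satisfies*
$$R_T^d\le\frac{8LD^2}q+16L\Big(\frac{2\kappa}q+\frac1{q^2}\Big)C.$$

**Proof.** Let $e_t=v_t-x_t$, $g=\nabla f_t(y_t)$ and $\Phi_t=|v_t-x_t^*|^2+|e_t|^2$. Both $x_t^*$ and $x_t$ lie in $\Theta$, and $(v_t-x_t^*)+e_t=y_t-x_t^*$. By non-expansiveness and (2),
$$|v_{t+1}-x_t^*|^2+|v_{t+1}-x_t|^2\le\Phi_t-\frac1L\langle g,y_t-x_t^*\rangle+\frac{|g|^2}{2L^2}\le\Phi_t-\frac{\Delta_t(y_t)}L. \tag{9}$$
Since $v_{t+1}\in\Theta$, the choice of $S_t$ gives $|e_{t+1}|^2\le(1-q)|v_{t+1}-x_t|^2$. Hence
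$$(1+q)|e_{t+1}|^2\le|v_{t+1}-x_t|^2. \tag{10}$$
For $t<T$, convexity, Young's inequality and (2) give
$$\begin{aligned}|v_{t+1}-x_{t+1}^*|^2-|v_{t+1}-x_t^*|^2&\le2\big(|y_{t+1}-x_{t+1}^*|+|e_{t+1}|\big)\delta_t\\&\le\frac{\Delta_{t+1}(y_{t+1})}{2L}+\frac q2|e_{t+1}|^2+\Big(4\kappa+\frac2q\Big)\delta_t^2.\end{aligned} \tag{11}$$

Put $W=\sum_{t=1}^T\big(\Delta_t(y_t)/L+q|e_t|^2\big)$. Summing (9)–(11) and using $e_1=0$ yields
$$W\le D^2+\frac W2+\Big(4\kappa+\frac2q\Big)C.$$
Finally, $|x_t-y_t|=2|e_t|$, so smoothness and (2) imply
$$\Delta_t(x_t)\le\Delta_t(y_t)+\frac{|g|^2}{2L}+L|x_t-y_t|^2\le2\Delta_t(y_t)+4L|e_t|^2.$$
Thus $R_T^d\le4LW/q$, and the bound follows. ∎

## 6. Matching lower bounds

Throughout this section $\Theta=\mathbb R^n$. When the costs are drawn at random, independently of the algorithm, a lower bound on the average regret holds for at least one fixed realization.

### 6.1 Dependence on the number of blocks

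**Lemma 3.** *Let $T>1/q$, with any block sizes. For every algorithm in $\mathcal R_k$ or $\mathcal G_k$ there are admissible costs with*
$$R_T^d\ge\frac L{64}\Big(\frac{D^2}q+\frac C{q^2}\Big).$$

**Proof.** We use $f_t(x)=\frac L2|x-x_t^*|^2$. If $q>1/2$, fix a unit vector $\nu$. Let $x_1^*=D\nu$ and $x_t^*=(D\pm\sqrt C)\nu$ for $t\ge2$, with one uniformly random sign. The first two time steps cost at least $\frac L2(D^2+C)$ on average, which suffices.

If $q\le1/2$, let $\tau=1+\lfloor1/(2q)\rfloor$, so that $2\le\tau\le1/q$ and $\tau\ge1/(2q)$. Let $x_t^*=\theta_t\nu$, where the first coordinate of each block of $\nu$ is $\pm P^{-1/2}$ with independent uniform signs, and all other coordinates vanish.

Before time $t\le\tau$, an algorithm in $\mathcal R_k$ has queried at most $P/2$ blocks, and the signs of the others are conditionally uniform. An algorithm in $\mathcal G_k$ has changed at most $P/2$ blocks, and the others are zero. In both cases $\mathbb E|z_t|^2\ge\theta_t^2/2$, and (7) gives the claim. ∎

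### 6.2 Hiding a part of the minimizer

To obtain the dependence on $\kappa$ and on $q-\rho^2$, we construct costs that imitate, at every queried point, a function with a different minimizer. Interpolation theorems have been used to construct hard offline instances, for example in [5]. We use the following result of Wells.

**Lemma 4** ([16]; see [2, Proposition 3.2 and Theorem 3.4])**.** *Let $E$ be a subset of a Euclidean space $H$, and let $\phi:E\to\mathbb R$, $G:E\to H$ and $M>0$. There is a function on $H$ with $M$-Lipschitz gradient whose values and gradients on $E$ are $\phi$ and $G$ if and only if, for all $x,y\in E$,*
$$\Big|\phi(x)-\phi(y)-\tfrac12\langle G(x)+G(y),x-y\rangle\Big|\le\frac M4|x-y|^2-\frac1{4M}|G(x)-G(y)|^2. \tag{12}$$

**Lemma 5.** *Let $0<\sigma<1$ and $p,h\in H$ with $h\ne0$. Let $U$ be an orthogonal projector and $w=Uh$. Suppose that $\psi:H\to\mathbb R$ has $(\sigma/2)$-Lipschitz gradient, that $\psi$ and $\nabla\psi$ vanish at $p$, and that $\nabla\psi$ is everywhere orthogonal to $h$ and $w$. Let $E$ be the set of points $x$ for which $\xi=x-p$ satisfies*
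$$|\xi|^2\ge4\Big(\frac{|w|^2}{\sigma^2}-|h|^2\Big),\qquad |\langle h,\xi\rangle|+|\langle w,\xi\rangle|\le\frac\sigma8|\xi|^2. \tag{13}$$
*Then there is $\phi:H\to\mathbb R$ with $\sigma$-Lipschitz gradient, with $\phi$ and $\nabla\phi$ vanishing at $p+h$, such that*
$$f(x)=\tfrac12|x-p-h|^2+\phi(x)\qquad\text{and}\qquad F(x)=\tfrac12|x-p|^2+\psi(x)$$
*satisfy $U\nabla f=U\nabla F$ on $E$. If $U=I$, then also $f=F$ on $E$. In particular, $f\in\mathcal F_{1-\sigma,1+\sigma}$ has minimum value $0$ at $p+h$.*

**Proof.** The point $p+h$ violates the second condition in (13), so it is not in $E$. Prescribe value and gradient zero there. On $E$ prescribe
$$\phi(x)=\psi(x)+\langle w,\xi\rangle-\tfrac12|w|^2,\qquad G(x)=\nabla\psi(x)+w.$$
We check (12) with $M=\sigma$. It holds for two points of $E$, because there the data come from a function with $\sigma$-Lipschitz gradient.

Consider $x\in E$ and $y=p+h$. Using $\langle w,h\rangle=|w|^2$, the left side of (12) equals
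$$\Big|\psi(x)-\tfrac12\langle\nabla\psi(x),\xi\rangle+\tfrac12\langle w,\xi\rangle\Big|.$$
By Lemma 4 applied to $\psi$ at $x$ and $p$, this is at most
$$\frac\sigma8|\xi|^2-\frac{|\nabla\psi(x)|^2}{2\sigma}+\frac12|\langle w,\xi\rangle|.$$
The right side of (12) equals $\frac\sigma4|\xi-h|^2-\frac1{4\sigma}\big(|\nabla\psi(x)|^2+|w|^2\big)$. It therefore exceeds the left side by at least
$$\frac\sigma8|\xi|^2-\frac\sigma4\Big(\frac{|w|^2}{\sigma^2}-|h|^2\Big)-\frac12\big(|\langle h,\xi\rangle|+|\langle w,\xi\rangle|\big).$$
By (13), each of the two subtracted terms is at most $\frac\sigma{16}|\xi|^2$. Lemma 4 thus provides $\phi$.

On $E$ we have $\nabla f=\nabla F-(I-U)h$, so $U\nabla f=U\nabla F$. If $w=h$, expanding the square gives $f=F$ on $E$. ∎

We apply Lemma 5 with random directions in high dimension, a standard device in oracle lower bounds [11, 17]. Let $s\in\{q,1\}$ and suppose that
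$$0<\varepsilon:=1-\rho^2/s\le2^{-16}.$$
Put $J=\lfloor2^{-15}/\varepsilon\rfloor$ and $\eta=\rho/(768\sqrt J)$. Then $J\ge2$ and $J\ge2^{-16}/\varepsilon$.

Each block consists of $4J$ groups of $d$ coordinates. Each group carries one *hidden vector*, a unit vector supported on that group with independent uniform entries $\pm d^{-1/2}$. The hidden vectors are independent. Those in block $i$ are called $a_{i,j}$ and $b_{i,j}$, where $j\in\{1,\dots,2J\}$ is the *level*. For a parameter $\beta\in[0,1]$, define
$$u_j=\sum_{l\le j}\sum_{i=1}^P(a_{i,l}+\beta b_{i,l}),\qquad u=u_{2J},\qquad h_j=u-u_j.$$
The number $|u|^2=2JP(1+\beta^2)\le4JP$ is not random.

Let $x^v$ be the restriction of $x$ to the group of a hidden vector $v$. We say that $x$ *misses* $v$ if $|\langle v,x\rangle|\le\eta|x^v|$. This property is invariant under scaling of $x$, and it implies
$$|x^v-\lambda v|^2\ge(1-\eta^2)\lambda^2\ge\lambda^2/2\qquad\text{for all }\lambda\in\mathbb R. \tag{14}$$

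**Lemma 6.** *Let $1\le j\le J$ and let $S$ be a set of $sP$ blocks. If $x$ misses all hidden vectors above level $j$ and $|x-u_j|^2\ge P/576$, then (13) holds for $(\sigma,p,h,U)=(\rho,u_j,h_j,U_S)$.*

**Proof.** All blocks of $h$ have the same norm, so $|w|^2=s|h|^2$. Since $s/\rho^2-1\le2\varepsilon$,
$$4\big(|w|^2/\rho^2-|h|^2\big)\le32\varepsilon JP\le P/1024\le|\xi|^2.$$
Above level $j$ the vectors $\xi$ and $x$ coincide. The Cauchy–Schwarz inequality over the groups gives
$$|\langle h,\xi\rangle|+|\langle w,\xi\rangle|\le2\eta|h||\xi|\le\frac{\rho\sqrt P}{192}|\xi|\le\frac\rho8|\xi|^2.\qquad∎$$

We will simulate an algorithm while *disclosing* hidden vectors one after another. Each answer will be determined by the query and the disclosed vectors. The choice of the next vector to disclose will be determined by the algorithm's random seed and the earlier disclosures.

Conditionally on this information, an undisclosed vector $v$ is still uniform. A point $x$ produced by the algorithm at that moment therefore satisfies $\mathbb E\langle v,x\rangle^2=|x^v|^2/d$, conditionally. By Markov's inequality, it fails to miss $v$ with probability at most $1/(d\eta^2)$.

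There are at most $T(P+1)$ decisions and query points, and $4JP$ hidden vectors. Fix $d\ge8JPT(P+1)/\eta^2$. By the union bound, the following event has probability at least $1/2$:

> $\mathcal E$: every decision and every query point of the simulation misses all hidden vectors that are undisclosed when it is produced.

### 6.3 Lower bounds for algorithms using block gradients

**Theorem 6.** *Let either $\mathcal A=\mathcal D_k$ and $\gamma=q-\rho^2>0$, or $\mathcal A=\mathcal R_k$ and $\gamma=q(1-\rho^2)$. If $T>1/\gamma$, then*
$$V_T(\mathcal A)\gtrsim\frac{\mu D^2}\gamma+\frac{\mu C}{\gamma^2}.$$

By (1), the second case gives the lower bound for $\mathcal R_k$ in Theorem 1.

**Proof.** Take $s=q$ for $\mathcal D_k$ and $s=1$ for $\mathcal R_k$. In both cases $\gamma=q\varepsilon$ with $\varepsilon=1-\rho^2/s$. If $\varepsilon>2^{-16}$, the claim follows from Lemma 3. Otherwise use the construction above with $\beta=\rho/6$.

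*Step 1: the functions.* On the space formed by the two groups of $a_{i,j}$ and $b_{i,j}$, apply Lemma 5 with
$$\sigma=\rho/2,\qquad p=a_{i,j},\qquad h=\beta b_{i,j},\qquad U=I,\qquad\psi=0.$$
Call the resulting function $\phi_{i,j}$. We fix one such function for each value of the pair $(a_{i,j},b_{i,j})$.

A point that misses both vectors satisfies (13). Indeed, (14) gives $|\xi|^2\ge\frac12\ge16\beta^2/\rho^2$, and
$$2\beta|\langle b_{i,j},\xi\rangle|\le\rho\eta|\xi|/3\le\rho|\xi|^2/16.$$

Let $\psi_j=\sum_i\phi_{i,j}$, each term acting on its own coordinates, and let $F_j(x)=\frac12|x-u_j|^2+\psi_j(x)$. The vector $\nabla_{(i)}F_j(x)$ depends only on $x$ and on the hidden vectors of block $i$ up to level $j$. Moreover, Lemma 5 gives
$$\nabla_{(i)}F_j(x)=(x-u_{j-1}-a_{i,j})_{(i)}\qquad\text{if }x\text{ misses }a_{i,j}\text{ and }b_{i,j}. \tag{15}$$

The gradient of $\psi_j$ is $(\rho/2)$-Lipschitz and supported on level $j$. Both $\psi_j$ and $\nabla\psi_j$ vanish at $u_j$. For $j\le J$ and each set $S$ of $sP$ blocks, we can therefore apply Lemma 5 again, with $(\sigma,p,h,U,\psi)=(\rho,u_j,h_j,U_S,\psi_j)$. This gives $f_{j,S}\in\mathcal F_{1-\rho,1+\rho}$ with minimizer $u$, such that
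$$U_S\nabla f_{j,S}(x)=U_S\nabla F_j(x)\qquad\text{whenever }x\text{ satisfies the hypotheses of Lemma 6}. \tag{16}$$

*Step 2: the simulation.* Use $J$ phases of $m=\max\{1,\lfloor1/(2q)\rfloor\}$ time steps, and let $\tau=Jm$. Then $\tau\ge2$ and $2^{-18}/\gamma\le\tau\le1/\gamma$. Define $\theta_t$ by (6) and put $r_t=\theta_t/|u|$.

Consider a query $(y,i)$ at a time $t$ in phase $j$, and write $x=y/r_t$.

- If it is the first query to block $i$ in this phase, disclose $a_{i,j}$ and answer $cr_t(x-u_{j-1}-a_{i,j})_{(i)}$.
- Otherwise, disclose $b_{i,j}$ as well and answer $cr_t\nabla_{(i)}F_j(x)$.

At the end of phase $j$, disclose the rest of level $j$. By (15), on $\mathcal E$ every answer in phase $j$ equals $cr_t\nabla_{(i)}F_j(x)$.

On $\mathcal E$, every such $x$ also satisfies the hypotheses of Lemma 6. It misses all levels above $j$, and the distance condition is checked in two cases.

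- If $q\le1/2$, a phase has at most $P/2$ queries. At least $P/2$ of the vectors $a_{i,j}$ stay undisclosed, so (14) gives $|x-u_j|^2\ge P/4$.
- If $q>1/2$, a phase has at most $P$ queries, so at most $P/2$ blocks are queried twice or more. At least $P/2$ of the vectors $b_{i,j}$ stay undisclosed. Since $\rho^2=s(1-\varepsilon)\ge1/4$, (14) gives $|x-u_j|^2\ge\beta^2P/4\ge P/576$.

*Step 3: the costs.* For $\mathcal R_k$, let $S_t$ be the set of all blocks. For $\mathcal D_k$, fix hidden vectors for which $\mathcal E$ occurs, and let $S_t$ be a set of $k$ blocks containing those queried at time $t$ in the simulation. For $t$ in phase $j$, define
$$f_t(y)=c\,r_t^2\,f_{j,S_t}(y/r_t),$$
and let $f_t=f_\tau$ for $t>\tau$. These costs lie in $\mathcal F_{\mu,L}$ and have minimizers $\theta_tu/|u|$, so they are admissible. In the randomized case they do not depend on the algorithm's seed.

By (16) and induction over the queries, on $\mathcal E$ the actual run on these costs coincides with the simulation. Each $x_t$ with $t\le\tau$ then misses all levels above $J$, and (14) yields
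$$|x_t-x_t^*|^2\ge\tfrac12r_t^2|h_J|^2=\tfrac14\theta_t^2.$$
Since $\mathbb P(\mathcal E)\ge1/2$ and all terms of the regret are nonnegative, some fixed cost sequence has $R_T^d\ge\frac\mu{16}\sum_{t\le\tau}\theta_t^2$. The claim follows from (7) and $\tau\ge2^{-18}/\gamma$. ∎

### 6.4 Lower bounds for algorithms of Gauss–Southwell type

**Theorem 7.** *If $T>\kappa/q$, then*
$$V_T(\mathcal G_k)\gtrsim\frac{LD^2}q+L\Big(\frac\kappa q+\frac1{q^2}\Big)C.$$

**Proof.** By Lemma 3, it suffices to prove $V_T(\mathcal G_k)\gtrsim L\kappa C/q$ when $\kappa\ge2^{18}/q$. Use the construction of Section 6.2 with $s=1$ and $\beta=0$. By (1), we have $\varepsilon\le2^{-16}$ and
$$1/q\le2^{-18}\kappa\le J\le\kappa<T.$$
Let $\tau=J$ in (6) and $r_t=\theta_t/|u|$, so that $r_t^2=\theta_t^2/(2JP)$.

For $t\le J$, let $\tilde f_t$ be the function $f$ given by Lemma 5 with $(\sigma,p,h,U,\psi)=(\rho,u_t,h_t,I,0)$. Set $f_t(y)=cr_t^2\tilde f_t(y/r_t)$, and let $f_t=f_J$ for $t>J$. These costs are admissible.

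In the simulation, disclose level $t$ after the query point $y$ of time $t$ has been chosen, and answer $c(y-r_tu_t)$. On $\mathcal E$, both $y/r_t$ and $x_t/r_t$ miss all hidden vectors of levels $t$ and above. By (14), their squared distances to $u_t$ are at least $P/2$. Lemmas 5 and 6 show that the actual run coincides with the simulation and that
$$\Delta_t(x_t)=\frac c2|x_t-r_tu_t|^2.$$

Let $\ell=\lfloor1/(2q)\rfloor\le J/2$ and consider $J/2<t\le J$. The decisions $x_t$ and $x_{t-\ell}$ agree on at least $P-k\ell\ge P/2$ blocks. On $\mathcal E$, the point $x_{t-\ell}$ misses $a_{i,j}$ for all $i$ and all $j\in\{t-\ell,\dots,t\}$. Therefore (14) gives
$$|x_t-r_tu_t|^2\ge\frac P2(\ell+1)\frac{r_t^2}2\ge\frac{\theta_t^2}{16qJ}.$$

Since $\theta_t$ is nondecreasing, (7) implies $\sum_{J/2<t\le J}\theta_t^2\ge J^2C/8$. Using $\mathbb P(\mathcal E)\ge1/2$, the average regret is at least
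$$\frac{cJC}{512\,q}\gtrsim\frac{L\kappa C}q.\qquad∎$$

This completes the proof of Theorem 1.

**Remark 4.** For $k=1$, the optimal coefficient of $C_{T,2}$ has order $L\kappa P^2$ with one block gradient and order $LP(\kappa+P)$ with one full gradient. Evaluating the full gradient before choosing the block to update therefore gains a factor of order $\min\{\kappa,P\}$, and no more.

## 7. Summary

We have determined the minimax dynamic regret of three classes of online coordinate descent algorithms for smooth and strongly convex costs, up to absolute constants. Deterministic algorithms based on block gradients need exactly $\lfloor\rho^2P\rfloor+1$ of them per time step. Randomization, or access to one full gradient, reduces the requirement to a single block update.

The upper bounds, the threshold and Lemma 3 hold for all block sizes. Theorems 6 and 7 use blocks of large dimension, so the optimal coefficients for scalar blocks remain open. Other open cases are minimizers at which the gradient does not vanish, and bounds that exploit block Lipschitz constants much smaller than $L$, as offline analyses do [3].
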